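\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\VC}{VC}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}

\title{On the consistency of subagged boosting:\\ a necessary and sufficient random-label criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SBPMT is a majority vote of AdaBoost runs on subsamples, with Probit Model Trees as base classifiers. Qin and Huang showed that it is consistent for trees of fixed depth when the number of rounds tends to infinity and is $O(n^a)$, $a<1$. We replace this upper limit by an exact condition, valid for every base class with dense span and every feature distribution, that can be read off the data. Run AdaBoost a second time on the same inputs with coin flips as labels. We prove that (1) the vote is consistent for all label distributions, both at new inputs and at the training inputs, if and only if the decrease of the training loss in this second run tends to zero; (2) that decrease bounds the generalization error at all stopping times simultaneously, without any VC assumption; and (3) stopping when it reaches a slowly vanishing tolerance is strongly consistent. The main tool is an inequality for symmetric convex sets, proved with the Borsuk--Ulam theorem, which compares clipping a set to the cube with intersecting it with the cube.
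\end{abstract}

\noindent\textbf{Keywords:} Subagging $\cdot$ AdaBoost $\cdot$ Consistency $\cdot$ Random labels $\cdot$ Generalization error bound

\section{Introduction}

Bagging \cite{Breiman} trains a classifier on many resampled data sets and lets the copies vote. Subagging \cite{BY} does the same with subsamples drawn without replacement. AdaBoost \cite{FS} builds its committee sequentially, and each new member lowers an exponential training loss. The first two methods act mainly on variance and the third on bias, so it is natural to combine them.

Qin and Huang \cite{QH} proposed such a combination, SBPMT. Its base classifier, the Probit Model Tree (PMT), is a decision tree with a linear classifier in each leaf. Their consistency theorem \cite[Theorem 2]{QH} rests on the theorem of Bartlett and Traskin \cite{BT}. It needs a fixed base class of finite VC dimension and $T_n\to\infty$ rounds with $T_n=O(n^a)$, $a<1$. They point out that tying the number of rounds to the sample size is unrealistic, and ask for a more general condition.

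A formula in $n$ cannot be the exact condition, because the time AdaBoost needs to overfit depends on the base class and on the distribution of the features. We let the algorithm measure this time. Replace the labels by coin flips, run AdaBoost for $T$ rounds, and let $e^{-N_T}$ be the resulting training loss. Our main result, Theorem \ref{thm:main}, states that for $T_n\to\infty$ and a fixed number of subsamples,
\[
N_{T_n}\to0\ \text{in probability}
\quad\Longleftrightarrow\quad
\begin{array}{l}
\text{for every conditional law of the label, the vote is}\\
\text{consistent at new inputs and at the training inputs.}
\end{array}
\]
The equivalence holds for each feature distribution separately. The base class may grow with $n$ or have infinite VC dimension. The theorem of \cite{QH} is a special case of the forward implication.

That implication is the harder one. The failure of one greedy run on one set of labels has to control all the functions that AdaBoost could reach on any other labels. Functions that are huge at a few inputs are the obstacle: they may be useless on coin flips, yet useful when those inputs have clean labels. Lemma \ref{lem:clip} removes this obstacle.

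Section 2 reviews earlier work. Section 3 describes the algorithm and a stopping rule based on $N_T$. Section 4 contains the results, and Section 5 discusses their limits. The longer proofs are in the appendices.

\section{Related works for the consistency of boosting}

Jiang \cite{Jiang} showed that a consistent stopping time exists for AdaBoost. Zhang and Yu \cite{ZY} treated restricted step sizes, and Bickel, Ritov and Zakai \cite{BRZ} studied stopping by cross-validation. Bartlett and Traskin \cite{BT} proved that $n^{1-\varepsilon}$ rounds are safe for a VC class, and Telgarsky \cite{Tel} extended this to the logistic loss. These results give sufficient conditions. We borrow two ideas from this line of work: clipping the fitted function, and bounding its coefficient sum by a multiple of $\sqrt T$. Our convergence argument is of the kind used in \cite{ZY,BT,MRS}. For kernel boosting, Wei, Yang and Wainwright \cite{WYW} derived stopping times from localized Gaussian complexities.

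Sharp error bounds are known under the weak learning assumption, for AdaBoost \cite{Hog} and for bagged AdaBoost \cite{Larsen}. Da Cunha, Larsen and Zou \cite{CLZ} express the latter through the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran \cite{AGHM}. That assumption excludes label noise. The same dimension nevertheless appears in the distribution-free form of our criterion.

Measuring capacity with random labels is an old idea. Rademacher penalties \cite{Kol,BBL} maximize the correlation with random signs over a whole class. Zhang et al.\ \cite{ZBHRV} used training on random labels as an experimental test, and Garg et al.\ \cite{RATT} obtained error bounds by adding randomly labelled points to the training set. Our contribution is that one ordinary AdaBoost run on random labels gives a criterion that is both sufficient and necessary.

\section{SBPMT with a noise run}

\subsection{The model}

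Let $\cH=\cH_n$ be a class of measurable maps $\mathcal X\to\{-1,1\}$ that contains the constants and is closed under negation. We put $\sign0=-1$. The main example is the class of PMTs of depth at most $l$ on $\R^p$: trees with axis-parallel splits and a classifier $\pm\sign(\beta^Tx+b)$ in each leaf.

Fix $\rho,\nu\in(0,1]$. Given $(x_i,y_i)_{i\le m}$, let $R_m(f)=\frac1m\sum_ie^{-y_if(x_i)}$. AdaBoost starts from $f_0=0$. In round $t$ it forms probability weights $w_t(i)\propto e^{-y_if_{t-1}(x_i)}$ and obtains $h_t\in\cH$ with
\begin{equation}\label{eq:W}
\gamma_t:=\sum_iw_t(i)y_ih_t(x_i)\ \ge\ \rho\max_{h\in\cH}\sum_iw_t(i)y_ih(x_i).
\end{equation}
The choice of $h_t$ may depend on this labelled sample and on an independent random seed. The update is
\[
f_t=f_{t-1}+a_th_t,\qquad a_t=\frac\nu2\log\frac{1+\gamma_t}{1-\gamma_t}.
\]
The output after $T$ rounds is $G_T=\sign f_T$. We call $\ell_T=-\log R_m(f_T)$ the \emph{gain}; it is nondecreasing in $T$. If $\gamma_t=1$, the run ends, and we set $G_T=h_t$ and $\ell_T=\infty$ for $T\ge t$.

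The consistency analysis of \cite{QH} assumes exact minimization, which is the case $\rho=\nu=1$. The weight update printed in their Algorithm 3 corresponds to $\nu=1/2$.

Fix $\alpha\in(0,1]$ and let $m=\lfloor\alpha n\rfloor$. From $n$ observations, draw $M=M_n$ independent uniform subsets of size $m$, called bags. Run AdaBoost on each, and let $F_n=\sign\sum_kG^{(k)}$ be the vote of the outputs. For PMTs this is SBPMT. For $M=\alpha=1$ it is plain AdaBoost.

\subsection{The noise run}

The \emph{noise run} of a bag is AdaBoost on the inputs of that bag with independent uniform signs $\sigma_1,\dots,\sigma_m$ as labels. Its gain after $T$ rounds is denoted by $N_T$. It gives the following stopping rule, which roughly doubles the number of calls to the base learner.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: SBPMT stopped by the noise run.}
Input: a tolerance $\varepsilon_n>0$ and an integer budget $\bar T_n$.

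For each of the $M$ bags:

\quad(a) perform the noise run and find the largest $\hat T\in\{0,\dots,\bar T_n\}$ with $N_{\hat T}\le\varepsilon_n$;

\quad(b) run AdaBoost with the true labels for $\hat T$ rounds.

Output the vote $F_n$ of the $M$ classifiers.}}

\section{Theoretical analysis of SBPMT}

\subsection{Setup and notation}

The observations $(X_i,Y_i)$ are i.i.d., $X$ has law $\mu$, and $\eta(x)=P(Y=1\mid X=x)$. Let $L(G)$ be the error probability of a classifier $G$, let $g^*=\sign(2\eta-1)$, and let $L^*=L(g^*)$. The excess risks at a new input and at the training inputs are
\[
\cE(G)=L(G)-L^*=\int|2\eta-1|\,I(G\ne g^*)\,d\mu,\qquad
\hat\cE_n(G)=\frac1n\sum_{i=1}^n|2\eta(X_i)-1|\,I\big(G(X_i)\ne g^*(X_i)\big).
\]
The second is the fixed-design excess risk, for fresh labels at the observed inputs. Suprema over function classes are assumed measurable.

Put $R(f)=Ee^{-Yf(X)}$ and $R^*=\inf_fR(f)=E\,2\sqrt{\eta(1-\eta)}$. We use Zhang's inequality \cite{Zhang}, valid for every distribution:
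\begin{equation}\label{eq:cal}
\tfrac12\,\cE(\sign f)^2\le R(f)-R^*.
\end{equation}
Let $\|f\|_{\cH}$ be the infimum of $\sum_j|b_j|$ over finite representations $f=\sum_jb_jh_j$ with $h_j\in\cH$. The usual denseness condition reads:
\begin{quote}
(D) For every $\eta$ and every $\varepsilon>0$ there is $g$ with $R(g)\le R^*+\varepsilon$ and $\limsup_n\|g\|_{\cH_n}<\infty$.
\end{quote}
PMTs satisfy (D) for every $\mu$ (Appendix D). For inputs $x_1,\dots,x_m$ and $y\in\{-1,1\}^m$, define
\[
K_T=\sqrt T\,\conv\{(h(x_1),\dots,h(x_m)):h\in\cH\},\qquad
r_T(y)=\max_{v\in K_T\cap[-1,1]^m}\frac{\langle y,v\rangle}m .
\]
Then $0\le r_T\le1$ and $r_1\le r_T\le\sqrt T\,r_1$. In $E\,r_T(\sigma)$ the expectation is over the inputs of a bag and the signs, while $E_\sigma$ is over the signs only. Finally, $\clip(u)=\max(-1,\min(1,u))$, applied coordinatewise to vectors. We use symmetrization, contraction, Dudley's entropy integral and the bounded differences inequality in their standard forms \cite{BLM}.

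\subsection{Consistency of SBPMT}

We start by comparing the vote with a single voter. The first inequality is the standard one; see \cite{BDL} and \cite[Lemma 1]{QH}.

\begin{lemma}\label{lem:vote}
At every point, $I(F_n\ne g^*)\le\frac2M\sum_kI(G^{(k)}\ne g^*)$. If $\xi$ is a fresh input or a uniformly chosen training input, then $P(F_n(\xi)=-1)\ge P(G^{(1)}(\xi)=-1)^M$.
\end{lemma}

\begin{proof}
A wrong vote needs at least $M/2$ wrong voters. Given the data and $\xi$, the voters are i.i.d. Apply Jensen's inequality to the conditional probability that all of them predict $-1$.
\end{proof}

The next lemma is deterministic. For $A\ge1$ put $\tilde f_{T,A}=f_T/\max(A,\ell_T)$, with $\tilde f_{T,A}=G_T$ if $\ell_T=\infty$. In both cases $\sign\tilde f_{T,A}=G_T$.

\begin{lemma}\label{lem:ada}
The following hold for all inputs, all labels $y$, and all $T,A\ge1$.
\begin{enumerate}
\item[(i)] The function $\tilde f=\tilde f_{T,A}$ satisfies $\|\tilde f\|_{\cH}\le3\sqrt T$, $R_m(A\tilde f)\le e^{-\min(\ell_T,A)}$, and $R_m(A\clip\tilde f)\le e^{-\ell_T}+2e^{-A}$.
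\item[(ii)] For $\Lambda,\varepsilon>0$ there is $T_0=T_0(A,\Lambda,\varepsilon,\rho,\nu)$ such that, if $T\ge T_0$, $\ell_T\le A$ and $\|g\|_{\cH}\le\Lambda$, then
\[
R_m(f_T)\le e^\varepsilon\min\{R_m(g),R_m(f_T+g)\}.
\]
In particular, $e^{-\ell_T}\le e^\varepsilon R_m(g)+e^{-A}$ for $T\ge T_0$, whatever the value of $\ell_T$.
\item[(iii)] $\ell_T\ge\kappa\,r_T(y)^2$, where $\kappa=\nu\rho^2/128$.
\item[(iv)] If $r_1(y)\le1/2$, then $\ell_T\le8T\,r_1(y)^2$.
\end{enumerate}
\end{lemma}

By (iii), a small noise gain shows that the part of $K_T$ inside the cube is small. But (i) places the fitted function only in $3K_T$, possibly far outside the cube. We therefore need to control the clipped image of the whole set.

\begin{lemma}\label{lem:clip}
For a nonempty compact convex set $K=-K\subset\R^m$ put
\[
r(K)=E_\sigma\max_{v\in K\cap[-1,1]^m}\frac{\langle\sigma,v\rangle}m,\qquad
c(K)=E_\sigma\max_{v\in K}\frac{\langle\sigma,\clip v\rangle}m .
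\]
Then $r(K)\le c(K)\le C\,r(K)^{2/5}$ with an absolute constant $C$.
\end{lemma}

No linear comparison is possible. For the segment with endpoints $\pm(m^2,1,\dots,1)$, $r(K)$ has order $1/m$ and $c(K)$ is at least of order $1/\sqrt m$. Since $r(3K)\le3r(K)$, the lemma gives
\begin{equation}\label{eq:key}
c_T:=c(3K_T)\le C\,\big(E_\sigma r_T(\sigma)\big)^{2/5}.
\end{equation}

The last lemma supplies the converse direction.

\begin{lemma}\label{lem:over}
Let $T_n\to\infty$, and suppose that $E\,r_{T_n}(\sigma)\ge4b>0$ along a subsequence, where $\mu$ may depend on $n$. There is $\beta\in(0,1/2)$ with the following property. If $\eta\equiv\frac12+\beta$ and $n$ is large in the subsequence, then with probability at least $b/2$ a voter predicts $-1$ for at least $\beta m$ observations of its bag.
\end{lemma}

\begin{theorem}[Consistency of SBPMT]\label{thm:main}
Fix $\mu$, assume (D), and run AdaBoost for $T_n\to\infty$ rounds in each bag. The following are equivalent.
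\begin{enumerate}
\item[(a)] $N_{T_n}\to0$ in probability.
\item[(b)] $E\,r_{T_n}(\sigma)\to0$.
\item[(c)] For every $\eta$ and every sequence $M_n$, both $E\,L(F_n)\to L^*$ and $E\,\hat\cE_n(F_n)\to0$.
\item[(d)] For some bounded sequence $M_n$ and every constant function $\eta$, $E\,\hat\cE_n(F_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $T=T_n$. By \eqref{eq:key} and Jensen's inequality, (b) implies $Ec_T\to0$.

(a)$\Rightarrow$(b). Lemma \ref{lem:ada}(iii) gives $r_T(\sigma)\le\min(1,\sqrt{N_T/\kappa})$.

(b)$\Rightarrow$(a). Apply Lemma \ref{lem:ada}(i) to the noise run and use $e^{-u}\ge1-u$. This gives
\[
E(1-e^{-N_T})\le2e^{-A}+A\,Ec_T .
\]
Let $n\to\infty$ and then $A\to\infty$.

(b)$\Rightarrow$(c). A bag is an i.i.d.\ sample of size $m$; number its elements $1,\dots,m$. For a $\lambda$-Lipschitz function $\psi:[-1,1]\to[0,1]$ put
\begin{equation}\label{eq:Z}
Z_T=\sup_{\|f\|_{\cH}\le3\sqrt T}\Big\{E\,\psi\big(Y\clip f(X)\big)-\frac1m\sum_{i=1}^m\psi\big(Y_i\clip f(X_i)\big)\Big\}.
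\end{equation}
Symmetrization and contraction give $EZ_T\le2\lambda Ec_T$. Take $\psi(u)=e^{-A(1+u)}$, so that $\lambda=A$. Inequality \eqref{eq:cal} for $A\clip\tilde f_{T,A}$ and Lemma \ref{lem:ada}(i) give
\begin{equation}\label{eq:basic}
\tfrac12\,\cE(G_T)^2\le e^{-\ell_T}-R^*+2e^{-A}+e^AZ_T .
\end{equation}
By (D) and Lemma \ref{lem:ada}(ii), $\limsup_nEe^{-\ell_T}\le R^*$. Take expectations in \eqref{eq:basic}, let $n\to\infty$, and then let $A\to\infty$. We obtain $E\,\cE(G_T)\to0$.

Now repeat this argument conditionally on the inputs of the bag, with $\mu$ replaced by their empirical distribution. The labels are conditionally independent, so the analogue of $Z_T$ has conditional mean at most $2Ac_T$. The analogue of $R^*$ is the average of $2\sqrt{\eta(1-\eta)}$ over the bag, and its mean is $R^*$. Hence the expected excess risk of $G_T$ over its own bag tends to zero. Each observation outside the bag is independent of $G_T$, so its term in $\hat\cE_n(G_T)$ has mean $E\,\cE(G_T)$. Thus $E\,\hat\cE_n(G_T)\to0$. Lemma \ref{lem:vote} transfers both limits to $F_n$.

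(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(b). If (b) fails, take $b$ and $\beta$ as in Lemma \ref{lem:over}. For $\eta\equiv\frac12+\beta$ we have $g^*\equiv1$. Lemma \ref{lem:vote} then gives $E\,\hat\cE_n(F_n)\ge2\beta\,(b\beta m/2n)^{M_n}$ along a subsequence, contradicting (d).
\end{proof}

\begin{remark}\hfill
\begin{enumerate}
\item Condition (b) does not involve $\rho$, $\nu$ or the way $h_t$ is chosen. So the conditions hold for all learners satisfying \eqref{eq:W}, or for none. They are also unchanged when $T_n$ is multiplied by a constant.
\item Since $r_1\le r_T\le\sqrt T\,r_1$, some schedule $T_n\to\infty$ satisfies them if and only if $E\,r_1(\sigma)\to0$. For a fixed class this is the Glivenko--Cantelli property under $\mu$, which is weaker than finite VC dimension.
\item At this level of generality, $\hat\cE_n$ cannot be removed from (c). Let $\cH$ contain all measurable classifiers on $\R^p$ and let $\mu$ have no atoms. A learner may return a consistent nearest neighbour rule, altered on the sample so as to fit every label. Then $N_1=\infty$, although $E\,L(F_n)\to L^*$.
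\end{enumerate}
\end{remark}

If the guarantee must hold uniformly in $\mu$, the ordinary risk alone yields necessity. Following \cite{AGHM}, let $\VC_\gamma(\cH)$ be the largest size of a set $S\subset\mathcal X$ such that the restrictions of $\conv\cH$ to $S$ include $[-\gamma,\gamma]^S$.

\begin{corollary}\label{cor:free}
Let $T_n\to\infty$ and let $M_n$ be bounded. The following are equivalent.
\begin{enumerate}
\item[(i)] $\VC_{s/\sqrt{T_n}}(\cH_n)=o(n)$ for every $s\in(0,1]$.
\item[(ii)] $\sup_\mu E\,r_{T_n}(\sigma)\to0$.
\item[(iii)] $\sup_\mu\big(E\,L(F_n)-L^*\big)\to0$ for every constant function $\eta$.
\end{enumerate}
\end{corollary}

The following examples show how strongly the criterion depends on the features. The first contains \cite[Theorem 2]{QH} and also lets the depth grow.

\begin{corollary}\label{cor:pmt}
Let $\cH_n$ be the PMTs of depth at most $l_n$ on $\R^p$, and let $T_n\to\infty$. Conditions (a)--(d) hold in each of these cases.
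\begin{enumerate}
\item[(i)] $\mu$ is arbitrary and $T_n2^{l_n}(l_n+1)=o(n)$.
\item[(ii)] The depth is fixed, all but $p_0\ge2$ of the features take finitely many values, and $T_n=o(n^{1+1/p_0}/\log n)$.
\item[(iii)] $\mu$ is concentrated on a countable set. There is then no upper limit on $T_n$ or $l_n$.
\end{enumerate}
\end{corollary}

\subsection{Generalization error bound}

The bound for a single voter in \cite[Theorem 6]{QH} has a complexity term in $T$ and the VC dimension, and it is vacuous once $T$ is comparable to the sample size. Our bound uses the observed noise gain instead. It holds for all $T$ at once, so $T$ may be chosen from the data.

\begin{theorem}\label{thm:gen}
There is a constant $C=C(\rho,\nu)$ such that the following holds for every base class and every distribution. Let $\delta\in(0,1)$, $\theta\in(0,1]$, $A\ge1$, and
\[
\Delta_T=N_T+\frac{\log(2m/\delta)}m .
\]
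Each of the following holds with probability at least $1-\delta$ over a bag and its noise run, simultaneously for all $T\ge1$:
\begin{align}
L(G_T)&\le\frac1m\sum_{i=1}^mI\big(Y_i\tilde f_{T,1}(X_i)<\theta\big)+\frac C\theta\,\Delta_T^{1/5},\label{eq:margin}\\
\tfrac12\big(L(G_T)-L^*\big)^2&\le e^{-\ell_T}-R^*+2e^{-A}+CAe^A\Delta_T^{1/5}.\label{eq:excess}
\end{align}
\end{theorem}

By Lemma \ref{lem:vote}, the excess risk of the vote is at most twice the average excess risk of the voters. This leads to the guarantee for Algorithm 1.

\begin{theorem}\label{thm:stop}
Assume (D). Let $\bar T_n\to\infty$ at any rate, and let $\varepsilon_n\to0$ satisfy
\begin{equation}\label{eq:tol}
\big(E\,r_1(\sigma)\big)^2+\frac{\log n}n=o(\varepsilon_n).
\end{equation}
Then for every $\eta$ and every sequence $M_n$, Algorithm 1 satisfies $L(F_n)\to L^*$ almost surely.

Moreover, suppose that a deterministic schedule $T_n\le\bar T_n$ with $T_n\to\infty$ satisfies (d). Then there is $\varepsilon_n'\to0$ such that $P(\hat T\ge T_n)\to1$ whenever $\varepsilon_n\ge\varepsilon'_n$.
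\end{theorem}

For PMTs of fixed depth, $E\,r_1(\sigma)=O(n^{-1/2})$. So $\varepsilon_n=1/\log n$ works for every depth, dimension and distribution, with no upper limit on the budget.

\section{Discussion}

Whether subagged AdaBoost has run too long can be decided from the inputs alone, by the algorithm itself. This answers the request in \cite{QH} for a more general consistency condition, as far as upper limits on $T_n$ are concerned. We still assume $T_n\to\infty$.

The results have three further limits. First, they use the base learner only through \eqref{eq:W}. This is weaker than the exact minimization assumed in \cite{QH}, but we do not claim that greedy CART followed by ProbitBoost satisfies it. Second, necessity is proved for a bounded number of bags, as in the theorem of \cite{QH}. We do not know whether a growing committee can be consistent when (a) fails. Third, we do not claim that the exponents $2/5$ and $1/5$ are optimal, and we have not tested Algorithm 1 experimentally.

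\appendix

\section*{Appendix A. Lemma \ref{lem:ada} proof}

Consider a round with $\gamma_t<1$, and write $\gamma_t=\tanh z$ and $u=\log\cosh z$. Then $a_t=\nu z$ and
\[
\frac{R_m(f_t)}{R_m(f_{t-1})}=\cosh a_t-\gamma_t\sinh a_t=\frac{\cosh((1-\nu)z)}{\cosh z}.
\]
Convexity of $\log\cosh$ gives $\ell_t-\ell_{t-1}\ge\nu u$. Also $u=-\frac12\log(1-\gamma_t^2)\ge\gamma_t^2/2$ and $z=u+\log(1+\gamma_t)\le u+\sqrt{2u}$. Hence $a_t\le(\ell_t-\ell_{t-1})+\sqrt{2(\ell_t-\ell_{t-1})}$. Summing and using the Cauchy--Schwarz inequality, we get for $s\le t$ with $\ell_t<\infty$
\begin{equation}\label{eq:norm}
\ell_t\ge\frac\nu2\sum_{j\le t}\gamma_j^2,\qquad
\|f_t-f_s\|_{\cH}\le(\ell_t-\ell_s)+\sqrt{2(t-s)(\ell_t-\ell_s)} .
\end{equation}
The function $\log R_m$ is convex, and its gradient at $f_{t-1}$ is $(-w_t(i)y_i)_i$. So \eqref{eq:W} gives, for every $g$ in the span of $\cH$,
\begin{equation}\label{eq:gap}
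\log R_m(f_{t-1})-\log R_m(g)\le\frac{\gamma_t}\rho\,\|g-f_{t-1}\|_{\cH}.
\end{equation}
We shall also use
\begin{equation}\label{eq:cosh}
\cosh z-z\sinh z\le1-z^2/2\le e^{-z^2/2},
\end{equation}
which holds because the left side has derivative $-z\cosh z$.

(i) The first two claims are clear if $\ell_T=\infty$. Otherwise \eqref{eq:norm} gives $\|\tilde f\|_{\cH}\le1+\sqrt{2T}\le3\sqrt T$. If $\ell_T\le A$, then $A\tilde f=f_T$. If $\ell_T>A$, Jensen's inequality gives $R_m(A\tilde f)\le R_m(f_T)^{A/\ell_T}=e^{-A}$. The last claim follows from $e^{-A\clip u}\le e^{-Au}+e^{-A}$.

(ii) Suppose $R_m(f_T)>e^\varepsilon R_m(g')$, where $g'=g$ or $g'=f_T+g$. For each $t\le T$, the left side of \eqref{eq:gap}, taken at $g'$, exceeds $\varepsilon$. By \eqref{eq:norm},
\[
\|g'-f_{t-1}\|_{\cH}\le\Lambda+A+\sqrt{2Aj},
\]
with $j=t$ in the first case and $j=T-t+1$ in the second. In both cases
\[
A\ge\ell_T\ge\frac{\nu\rho^2\varepsilon^2}2\sum_{j=1}^T\big(\Lambda+A+\sqrt{2Aj}\big)^{-2}.
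\]
The series diverges, so this is impossible for large $T$.

(iii) Let $r=r_T(y)$. We may assume $r>0$ and $\ell_T<r^2/4$. Choose $g$ with $\|g\|_{\cH}\le\sqrt T$, $|g(x_i)|\le1$ and $\frac1m\sum_iy_ig(x_i)=r$. For $|u|\le1$ we have $e^{-ru}\le\cosh r-u\sinh r$. Hence $\log R_m(rg)\le-r^2/2$ by \eqref{eq:cosh}. For each $t\le T$, the left side of \eqref{eq:gap} at $rg$ is therefore at least $r^2/4$, while
\[
\|rg-f_{t-1}\|_{\cH}\le r\sqrt T+r^2/4+r\sqrt{T/2}\le2r\sqrt T .
\]
Thus $\gamma_t\ge\rho r/(8\sqrt T)$, and \eqref{eq:norm} gives $\ell_T\ge\nu\rho^2r^2/128$.

(iv) Since $r_1(y)<1$, no base classifier fits all the labels, so $\ell_T<\infty$. By Jensen's inequality and \eqref{eq:norm},
\[
\ell_T\le\frac1m\sum_iy_if_T(x_i)\le r_1(y)\big(\ell_T+\sqrt{2T\ell_T}\big).
\]
Hence $\ell_T/2\le r_1(y)\sqrt{2T\ell_T}$, which is the claim. \qed

\section*{Appendix B. Lemma \ref{lem:clip} proof}

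The inequality $r(K)\le c(K)$ is clear. Write $r=r(K)$. The main step is the following.

\medskip\noindent\textbf{Claim.} \emph{Let $0<t\le1$ and $S\subset\{1,\dots,m\}$ with $|S|=k\ge1$. If the projection of $K$ on the coordinates in $S$ contains $[-t,t]^S$, then $k\le Cm(r/t)^{4/5}$.}
\medskip

Put $W=K\cap[-t,t]^m$. If $k=1$, then $W$ contains $\pm v$ for some $v$ with $\|v\|_\infty=t$. So $r\ge E|\langle\sigma,v\rangle|/m\ge t/m$, which suffices. Assume $k\ge2$, and put $j=\lfloor k/2\rfloor\ge k/3$.

\emph{Step 1: for every linear map $\Gamma:\R^m\to\R^j$ there is $u\in W$ with $\Gamma u=0$ and $\|u\|_2\ge t\sqrt{k/2}$.}
This is a nonlinear version of V.~Milman's observation that a $k$-dimensional subspace contains a nonzero vector attaining its maximum modulus at $k$ coordinates.

For each $s\in\{-1,1\}^S$ choose $v_s\in K$ that equals $ts$ on $S$, in such a way that $v_{-s}=-v_s$. For $z\in[-1,1]^S$ put
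\[
V(z)=\sum_s\Big(\prod_{i\in S}\frac{1+s_iz_i}2\Big)v_s .
\]
The map $V$ is continuous and odd, takes values in $K$, and $V(z)$ equals $tz$ on $S$.

For $v\in\R^m$ let $v_1^*\ge\dots\ge v_m^*$ be the moduli of its coordinates. For $1\le a<m$ define $\Psi_a(v)$ as follows. If $v_a^*=v_{a+1}^*$, put $\Psi_a(v)=0$. Otherwise the set of the $a$ coordinates of largest modulus is well defined. Let $i$ be its least element, and put
\[
\Psi_a(v)=(v_a^*-v_{a+1}^*)\sign v_i .
\]
Where $v_a^*>v_{a+1}^*$, the index $i$ is locally constant and $v_i\ne0$. Everywhere, $|\Psi_a(v)|=v_a^*-v_{a+1}^*$. Hence $\Psi_a$ is continuous and odd.

The boundary of $[-1,1]^S$ is mapped onto the sphere $S^{k-1}$ by an odd homeomorphism. By the Borsuk--Ulam theorem, the odd continuous map
\[
z\mapsto\big(\Gamma V(z),\Psi_1(V(z)),\dots,\Psi_{k-j-1}(V(z))\big)\in\R^{k-1}
\]
has a zero $z$ on this boundary. The vector $v=V(z)$ satisfies $\Gamma v=0$, $\|v\|_\infty\ge t$ and $v_1^*=\dots=v_{k-j}^*$. Thus $u=tv/\|v\|_\infty$ lies in $W$ and has at least $k-j\ge k/2$ coordinates equal to $\pm t$.

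\emph{Step 2: the Gaussian width of $W$.}
We use the low $M^*$ estimate of Milman and of Pajor and Tomczak-Jaegermann \cite{PT}, and include its standard short proof. Let $g,g_1,\dots,g_j$ be independent standard Gaussian vectors in $\R^m$, and put $\omega=E\max_{w\in W}\langle g,w\rangle$. Apply Step 1 to the matrix with rows $g_1,\dots,g_j$. Since $E|\langle g,w\rangle|=\sqrt{2/\pi}\,\|w\|_2$,
\[
\sqrt{2/\pi}\;t\sqrt{k/2}\le\max_{w\in W}\Big\{E|\langle g,w\rangle|-\frac1j\sum_{a=1}^j|\langle g_a,w\rangle|\Big\}.
\]
By symmetrization and contraction, the right side has mean at most $2\omega/\sqrt j$. Therefore
\[
\omega\ge\frac{t\sqrt{jk}}{2\sqrt\pi}\ge\frac{tk}7 .
\]

\emph{Step 3: from Gaussian variables to signs.}
For $b>0$ write $g=g'+g''$ with $g'=b\clip(g/b)$. The coordinates of $g'$ are independent, symmetric and bounded by $b$. So contraction gives $E\max_{w\in W}\langle g',w\rangle\le bmr$. Also
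\[
E\max_{w\in W}\langle g'',w\rangle\le t\,E\|g''\|_1\le tme^{-b^2/2}.
\]
With $q=k/m$ and $b=\sqrt{2\log(14/q)}$, we obtain $r\ge tq/(14b)$. Since $b\le Cq^{-1/4}$ for $0<q\le1$, the Claim follows.

\emph{Step 4: entropy.}
A set $\mathcal A\subset[-1,1]^m$ \emph{$t$-shatters} $S$ if there are levels $(b_i)_{i\in S}$ such that for each $S'\subset S$ some $v\in\mathcal A$ has $v_i\le b_i$ on $S'$ and $v_i\ge b_i+t$ on $S\setminus S'$. Let $\vc(\mathcal A,t)$ be the largest size of such a set. Let $\mathcal N(\mathcal A,t)$ be the covering number of $\mathcal A$ at radius $t$ in the norm $\|\cdot\|_2/\sqrt m$. Mendelson and Vershynin \cite[Theorem 1]{MV} proved that
\begin{equation}\label{eq:MV}
\log\mathcal N(\mathcal A,t)\le C\vc(\mathcal A,c_0t)\log(2/t),\qquad0<t<1,
\end{equation}
with absolute constants $C$ and $c_0\in(0,1]$.

Suppose that $\mathcal A=\clip K$ $t$-shatters $S$. For each $s\in\{-1,1\}^S$ there are $v,v'\in K$ with $s_i(\clip v_i-\clip v_i')\ge t$ on $S$. Clipping is nondecreasing and $1$-Lipschitz, so $u=(v-v')/2\in K$ satisfies $s_iu_i\ge t/2$ on $S$. The support function of the projection of $K$ is therefore at least $\frac t2\|\cdot\|_1$. Thus
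\begin{equation}\label{eq:cube}
\clip K\ \text{$t$-shatters}\ S\quad\Longrightarrow\quad\text{the projection of $K$ on $S$ contains }[-t/2,t/2]^S .
\end{equation}
The Claim now gives $\vc(\mathcal A,t)\le Cm(r/t)^{4/5}$ for $t\le1$. By Dudley's integral and \eqref{eq:MV},
\[
c(K)\le\frac C{\sqrt m}\int_0^1\sqrt{\log\mathcal N(\mathcal A,t)}\,dt
\le C'r^{2/5}\int_0^1t^{-2/5}\sqrt{\log(2/t)}\,dt .
\]
The last integral is finite. \qed

\section*{Appendix C. Lemma \ref{lem:over} proof}

Put $\beta=(1-e^{-\kappa b^2})/8$, so that $\beta\le\min(b,1/100)$. Let $\eta\equiv\frac12+\beta$ and $T=T_n$. The labels are independent of the inputs, and they can be coupled with uniform signs so that $P(Y_i\ne\sigma_i)=\beta$. Changing one label changes $r_T$ by at most $2/m$. Hence $E\,r_T(Y)\ge4b-2\beta\ge2b$. Since $r_T\le1$, the event $\{r_T(Y)\ge b\}$ has probability at least $b$. On it, Lemma \ref{lem:ada}(iii) gives $\ell_T\ge\kappa b^2$.

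Work on this event. Let $\tilde f=\tilde f_{T,1}$, and split $R_m(\tilde f)=R^++R^-$ according to the sign of $Y_i$. We show that for large $n$
\begin{equation}\label{eq:minus}
R^-\le\tfrac12-3\beta .
\end{equation}
If $\ell_T>1$, then $R^-\le e^{-1}$ by Lemma \ref{lem:ada}(i), which suffices. Otherwise $\tilde f=f_T$. Put $z=(R^+-R^-)/R_m(f_T)\in[-1,1]$. By \eqref{eq:cosh},
\[
R_m(f_T+z)=R_m(f_T)(\cosh z-z\sinh z)\le e^{-z^2/2}R_m(f_T).
\]
Apply Lemma \ref{lem:ada}(ii) with $A=\Lambda=1$, $\varepsilon=2\beta^2$ and the constant function $g=z$. It gives $|z|\le2\beta$ once $T\ge T_0$. Therefore
\[
R^-=\tfrac12(1-z)e^{-\ell_T}\le\tfrac12e^{-\kappa b^2}+\beta=\tfrac12-3\beta,
\]
and \eqref{eq:minus} is proved.

Each observation with $Y_i=-1$ and $G_T(X_i)=1$ contributes at least $1/m$ to $R^-$. So there are at most $(\frac12-3\beta)m$ of them. With probability tending to one, at least $(\frac12-2\beta)m$ labels in the bag are negative. When both events occur, $G_T$ predicts $-1$ for at least $\beta m$ observations. \qed

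\section*{Appendix D. Corollary \ref{cor:free} and Corollary \ref{cor:pmt} proofs}

\begin{proof}[Proof of Corollary \ref{cor:free}]
Write $T=T_n$.

(i)$\Rightarrow$(ii). By \eqref{eq:cube}, $\vc(\clip K_T,t)\le\VC_{t/(2\sqrt T)}(\cH_n)$ for all inputs. For fixed $t\in(0,1)$, \eqref{eq:MV} then gives $\log\mathcal N(\clip K_T,t)=o(m)$, uniformly in the inputs. The maximal inequality for a finite set gives
\[
r(K_T)\le c(K_T)\le t+\sqrt{2\log\mathcal N(\clip K_T,t)/m}=t+o(1),
\]
and $t$ is arbitrary.

(ii)$\Rightarrow$(iii). For constant $\eta$, the function $g$ in (D) can be taken to be a constant that does not depend on $\mu$. The proof of (b)$\Rightarrow$(c) is then uniform in $\mu$.

(iii)$\Rightarrow$(i). Suppose (i) fails. There are $s,q\in(0,1]$ such that, for infinitely many $n$, the restrictions of $\sqrt T\conv\cH_n$ to some set $S$ of size $k=\lceil qm\rceil$ include $[-s,s]^S$. Let $\mu$ be uniform on $S$, and let $n_x$ be the number of times $x$ occurs in a bag. Then
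\[
r_T(\sigma)\ge\frac sm\sum_{x\in S}\Big|\sum_{i:X_i=x}\sigma_i\Big|\ge\frac sm\,\#\{x:n_x=1\}.
\]
The right side has mean $s(1-1/k)^{m-1}\to se^{-1/q}$. So Lemma \ref{lem:over} applies with some $b,\beta>0$. For $\eta\equiv\frac12+\beta$, the Cauchy--Schwarz inequality gives
\[
\Big(\frac{b\beta m}2\Big)^2\le\Big(E\sum_xn_xI(G_T(x)=-1)\Big)^2
\le\Big(m+\frac{m^2}k\Big)\,k\,P(G_T(X)=-1),
\]
where $X$ is a fresh input. Since $k\le m$, we get $P(G_T(X)=-1)\ge b^2\beta^2/8$. By Lemma \ref{lem:vote}, $E\,\cE(F_n)\ge2\beta(b^2\beta^2/8)^{M_n}$, contradicting (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pmt}]
We first check (D), using only linear classifiers. Truncating $\frac12\log\frac\eta{1-\eta}$ gives a bounded function with $R$ close to $R^*$. By Lusin's theorem, it agrees outside a set of arbitrarily small $\mu$-measure with a continuous function of compact support and the same bound. Periodizing on a large cube changes the latter only on a set of small measure. The periodic function is a uniform limit of trigonometric polynomials. Each term $\cos(\langle u,x\rangle+b)$ is a bounded pointwise limit of step functions of $\langle u,x\rangle$, and these lie in the span of the linear classifiers. Dominated convergence gives (D). It remains to check (b).

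(i) On $N\ge2$ points, a split or a leaf classifier acts in at most $N^{O(p)}$ ways. So PMTs of depth $l$ produce at most $N^{O(p2^l)}$ patterns. For fixed $p$ their VC dimension is therefore $d=O(2^l(l+1))$. The standard bound $E\,r_1(\sigma)\le C\sqrt{d/m}$ gives $E\,r_T(\sigma)\le C\sqrt{Td/m}\to0$.

(ii) We may take $\mathcal X$ to be a finite union of $p_0$-dimensional affine subspaces. Any $j$ PMTs are constant on each face of an arrangement of $O(j)$ hyperplanes, so they divide $\mathcal X$ into $O(j^{p_0})$ classes. Matou\v sek, Welzl and Wernisch \cite{MWW} proved that for a set system with this property and $p_0>1$, any $N\ge2$ points can be given signs whose sum over each set is $O(N^{1/2-1/(2p_0)}\sqrt{\log N})$ in modulus. Apply this to the sets $\{h=1\}$, $h\in\cH$. As in \cite{AGHM}, correlating $\conv\cH$ with these signs shows that $\VC_\gamma(\cH)\ge N$ forces
\[
\gamma\le CN^{-1/2-1/(2p_0)}\sqrt{\log N}.
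\]
Hence condition (i) of Corollary \ref{cor:free} holds, and it implies (b).

(iii) Let $J$ be the number of distinct inputs in a bag, with multiplicities $n_x$. Then $E_\sigma r_T(\sigma)\le\frac1m\sum_x\sqrt{n_x}\le\sqrt{J/m}$ for every $T$. For a discrete distribution, $EJ=o(m)$.
\end{proof}

\section*{Appendix E. Theorem \ref{thm:gen} proof}

We first note a uniform form of the bounded differences inequality. Let $U_1\le U_2\le\cdots$ be $[0,1]$-valued functions of $m$ independent variables, each with differences at most $2/m$. Then with probability at least $1-\delta/3$,
\begin{equation}\label{eq:unif}
|U_T-EU_T|\le s:=C\sqrt{\log(2m/\delta)/m}\qquad\text{for all }T.
\end{equation}
To see this, group the indices $T$ by the value of $\lfloor mEU_T\rfloor$. Each $U_T$ lies between the first member and the supremum of its group. Both have differences at most $2/m$, and their means are within $1/m$ of $EU_T$. A union bound over these at most $2(m+1)$ variables gives \eqref{eq:unif}.

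Fix $\psi$ as in \eqref{eq:Z}, with $\lambda\ge1$. Apply \eqref{eq:unif} three times: to $Z_T$ as a function of the bag; to $r_T(\sigma)$ as a function of the signs, given the inputs; and to
\[
c_T=E_\sigma\sup_{\|f\|_{\cH}\le3\sqrt T}\frac1m\sum_i\sigma_i\clip f(X_i)
\]
as a function of the inputs. With probability at least $1-\delta$, for all $T$,
\[
Z_T\le2\lambda Ec_T+s\le2\lambda c_T+3\lambda s,
\qquad
c_T\le C\big(r_T(\sigma)+s\big)^{2/5}\le C\big(\sqrt{N_T/\kappa}+s\big)^{2/5}.
\]
The last two steps use \eqref{eq:key} and Lemma \ref{lem:ada}(iii). Thus $Z_T\le C(\rho,\nu)\lambda\Delta_T^{1/5}$ when $\Delta_T\le1$. The same bound is trivial when $\Delta_T>1$, because $Z_T\le1$.

For \eqref{eq:margin}, take $\psi(u)=\min(1,\max(0,1-u/\theta))$ and $f=\tilde f_{T,1}$. This $f$ is admissible in \eqref{eq:Z} by Lemma \ref{lem:ada}(i), and
\[
I(G_T(x)\ne y)\le\psi\big(y\clip f(x)\big)\le I\big(yf(x)<\theta\big).
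\]
For \eqref{eq:excess}, take $\psi(u)=e^{-A(1+u)}$ and use \eqref{eq:basic}. \qed

\section*{Appendix F. Theorem \ref{thm:stop} proof}

Consider one bag. The variable $r_1(\sigma)=\max_h\frac1m\sum_i\sigma_ih(X_i)$ has differences at most $2/m$ in the pairs $(X_i,\sigma_i)$. By \eqref{eq:tol}, there is a deterministic $b_n>0$ with $b_n=o(\varepsilon_n)$ such that $r_1(\sigma)^2\le b_n$ with probability at least $1-n^{-2}$. On this event, for large $n$, Lemma \ref{lem:ada}(iv) gives
\[
\hat T\ge\min\big(\bar T_n,\lfloor\varepsilon_n/(8b_n)\rfloor\big)\to\infty .
\]

Fix $\varepsilon>0$. Choose $A\ge1$ with $e^{-A}\le\varepsilon$, and choose $g$ as in (D). The function $g$ is bounded, so $R_m(g)\le R^*+2\varepsilon$ except with exponentially small probability. Apply Lemma \ref{lem:ada}(ii) and \eqref{eq:excess} at $T=\hat T$, with $\delta=n^{-2}$. Since $N_{\hat T}\le\varepsilon_n$, outside an event of probability $O(n^{-2})$ we have
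\[
\tfrac12\,\cE(G_{\hat T})^2\le e^\varepsilon(R^*+2\varepsilon)-R^*+3\varepsilon+o(1),
\]
where the $o(1)$ term is deterministic. Hence $P(\cE(G_{\hat T})>\tau)=O(n^{-2})$ for every $\tau>0$.

By Lemma \ref{lem:vote},
\[
\cE(F_n)\le2\tau+\frac2M\,\#\{k:\cE(G^{(k)})>\tau\}.
\]
Markov's inequality gives $P(\cE(F_n)>4\tau)=O(n^{-2})$, whatever the value of $M$. The Borel--Cantelli lemma proves the first statement.

For the second, Theorem \ref{thm:main} gives $N_{T_n}\to0$ in probability. So there is $\varepsilon'_n\to0$ with $P(N_{T_n}\le\varepsilon_n')\to1$. On that event $\hat T\ge T_n$ whenever $\varepsilon_n\ge\varepsilon_n'$. \qed

\end{document}
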